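# The Exact Price of Efficiency for Simple Regret in Stochastic Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much simple regret a learner gives up in a stochastic contextual linear bandit when it can only maximize linear functions over the actions. Liu et al. (2026) proved a bound of $\tilde{\mathcal O}(d/\sqrt T)$ for uncertainty maximization (MULIN) and $\tilde{\mathcal O}(d^{3/2}/\sqrt T)$ for a cheaper Thompson sampler (SimpleLinTS). For Gaussian noise and large $d$, we show that the true price is exactly a factor of two. The minimax expected simple regret is $(\frac12+o(1))\,d/\sqrt T$. Among learners that make subexponentially many calls to a linear optimization oracle it is $(1+o(1))\,d/\sqrt T$, and SimpleLinTS attains this value. MULIN has the same constant as SimpleLinTS, but becomes minimax optimal once its greedy recommendation is replaced. We also determine both constants for every exponential number of actions $K$. With $q=1-K^{-2/d}$, the oracle constant is $\sqrt q$. The unrestricted constant is $\sqrt{q(1-q)}$ up to $K=2^{d/2}$ and $\frac12$ from there on.

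## 1 Introduction

We study the statistical cost of cheap exploration under the simple regret objective. A learner sees $T$ independent contexts, tries one action in each, and receives noisy rewards that are linear in $d$ known features. It is judged only by the policy that it then recommends.

Liu et al. (2026) give two algorithms for this problem. MULIN plays the most uncertain action, which requires maximizing a convex quadratic over the action set. SimpleLinTS plays the action best aligned with a centered Gaussian vector, which takes two linear maximizations. The difference matters when there are exponentially many actions. Their bounds suggest that the saving costs a factor $\sqrt d$ in regret. What does it really cost, and could any method with the same access to the actions pay less?

We answer both questions, including the leading constant. Let $q=1-K^{-2/d}$, where $K$ bounds the number of actions per context. The table gives the limit of the worst-case expected simple regret divided by $d/\sqrt T$, in the regime defined in Section 2.2.

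| Learner | $K\le 2^{d/2}$ | $K\ge 2^{d/2}$ | $K$ unrestricted |
|---|---|---|---|
| Best possible (MULIN+, introduced here) | $\sqrt{q(1-q)}$ | $1/2$ | $1/2$ |
| Best using an oracle (SimpleLinTS) | $\sqrt q$ | $\sqrt q$ | $1$ |
| MULIN with greedy recommendation | $\sqrt q$ | $\sqrt q$ | $1$ |

The two published algorithms are therefore tied, for different reasons. MULIN collects optimal data and loses in its last step. The loss of SimpleLinTS is forced on every oracle learner. With unrestricted $K$, that loss amounts to four times as many samples.

Earlier work identifies the order of the regret. Zanette et al. (2021) obtain $d/\sqrt T$ up to logarithms for stochastic contexts. For a fixed action set, Gaussian width arguments give this order (Katz-Samuels et al., 2020; Maiti et al., 2026), and it cannot be improved (Shamir, 2015). Gopalan (2026) obtains cumulative regret $\mathcal O(d\sqrt T)$ on a fixed action set with one oracle call per round, which implies simple regret $\mathcal O(d/\sqrt T)$. These results leave the constants undetermined, so they do not separate the two classes of learners. To our knowledge, neither minimax constant was known, even for a single context. Appendix A discusses further connections.

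The proofs have three main ingredients. The first is a sharp inequality between posterior cross-covariance and mutual information in a Gaussian channel. The second is a recursion, with the exact coefficient, for the Gaussian width under SimpleLinTS. The third is a random coding lower bound that holds even when the learner adapts its measurements to the code.

## 2 Preliminaries

This section fixes notation, defines the two classes of learners, and recalls the estimator.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. The letter $g$ denotes an $\mathcal N(0,I_d)$ vector. Differential entropy and mutual information, in nats, are $h(\cdot)$ and $I(\cdot\,;\cdot)$. The universal constant $\mathfrak c$ may change between occurrences. For $K\in\{2,3,\dots,\infty\}$, put
$$q=1-K^{-2/d},\qquad k=d\big(1-(2K)^{-2/d}\big)\le\min\{d,\,2\log (2K)\}.$$
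Define the nondecreasing function
$$\Gamma(q)=\sqrt{q(1-q)}\ \text{ for } q\le \tfrac12,\qquad \Gamma(q)=\tfrac12\ \text{ for } q\ge\tfrac12 .$$

### 2.2 Problem Setup

In round $t$, a context $S_t$ is drawn independently from an unknown distribution $\nu$. The learner picks $A_t$ from a finite set $\mathcal A(S_t)$ of at most $K$ actions. Writing $\phi_t=\phi(S_t,A_t)$, it observes a reward $X_t$ equal to $\phi_t^\top\theta_*$ plus independent $\mathcal N(0,1)$ noise. We write $\mathcal F_t$ for the history through round $t$. After $T$ rounds the learner outputs a policy $\hat\pi$, whose simple regret is
$$\mathfrak R(\hat\pi)=\int\Big(\max_{a\in\mathcal A(s)}\phi(s,a)^\top\theta_*-\phi(s,\hat\pi(s))^\top\theta_*\Big)\nu(ds).$$

**Assumption 1.** *All features satisfy $\|\phi(s,a)\|\le1$, and $\|\theta_*\|\le S$ for a known $S\ge1$.*

An *unrestricted learner* knows $\mathcal A$ and $\phi$. An *oracle learner* accesses them only through queries $(s,y)$. Such a query returns the first action that maximizes $\phi(s,a)^\top y$, together with its feature vector. An oracle learner plays and recommends only actions that have been returned to it. It makes at most $Q$ queries in total while exploring and then evaluating $\hat\pi$ at one context. Both kinds of learner may be adaptive and randomized, and their other computation is unlimited.

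Our upper bounds are nonasymptotic. All limits refer to the following regime, with $S$ fixed:
$$d\to\infty,\qquad q\to q_\infty\in(0,1],\qquad \frac{T}{d^2\log^{12}T}\to\infty,\qquad 2T+1\le Q=e^{o(d)}.\tag{1}$$
One example is $T=d^3$, $Q=d^{100}$, $K=\infty$.

### 2.3 Linear Regression

Let $V_t=\lambda I+\sum_{i<t}\phi_i\phi_i^\top$, $V=V_{T+1}$ and $\hat\theta=V^{-1}\sum_{t\le T}X_t\phi_t$. The *greedy* policy maximizes $\phi(s,a)^\top\hat\theta$. For $W\succ0$, define the squared uncertainty and the Gaussian width of a context:
$$u_s(W)=\max_a\|\phi(s,a)\|^2_{W^{-1}},\qquad w_s(W)=\mathbb E_g\max_a|\phi(s,a)^\top W^{-1/2}g| .$$
Both are nonincreasing in $W$. For $w_s$, this follows by adding an independent Gaussian vector and applying Jensen's inequality.

The upper bounds use an accuracy parameter $\varepsilon\in(0,1/10]$ and
$$\lambda=\frac{\varepsilon^2}{S^2},\qquad \alpha=\frac{\varepsilon}{1+\log T},\qquad n=\lceil\varepsilon T\rceil,\qquad \mathrm{Rem}=\frac{\mathfrak c\,S^3d^2\log^2(ST/\varepsilon)}{\varepsilon^4T}.$$
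We assume $T\ge100/\varepsilon^2$, since otherwise $\mathrm{Rem}$ exceeds the trivial regret bound $2S$.

Call a context *light* if it belongs to $\mathcal L=\{s:u_s(V_n)\le\alpha\}$. This set is used only in the analysis. The other contexts contribute at most $\mathrm{Rem}$ to the expected regret (Lemma 7).

## 3 Algorithms and Results

We treat deterministic exploration first and randomized exploration second. All proofs are in the appendices.

### 3.1 Deterministic Exploration

MULIN plays $A_t\in\arg\max_a\|\phi(S_t,a)\|_{V_t^{-1}}$ and returns the greedy policy. Its final uncertainty matches that of a G-optimal design, uniformly over instances.

**Lemma 1.** *Under MULIN,* $\ \mathbb E\int_{\mathcal L}u_s(V)\,\nu(ds)\le(1+\mathfrak c\varepsilon)\,d/T$.

It remains to choose an action from one Gaussian estimate of the parameter. The next inequality is the source of the function $\Gamma$.

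**Lemma 2** (Cross-covariance and information). *Let $(x,\vartheta)$ be a finitely supported pair of random vectors in $\mathbb R^d$ with $\mathbb E\|x\|^2\le1$. Let $Y=\vartheta+g$, where $g$ is independent of the pair. Then*
$$\mathbb E\operatorname{tr}\operatorname{Cov}(x,\vartheta\mid Y)\le\sqrt d\;\Gamma\big(1-e^{-2I(x;Y)/d}\big).$$

**Lemma 3** (Gaussian selection). *For every finite family $(x_a)$ of at most $K$ vectors in the unit ball, there is a randomized rule $\hat a(Y)$ such that, for all $\vartheta\in\mathbb R^d$ and $Y=\vartheta+g$,*
$$\max_a\langle x_a,\vartheta\rangle-\mathbb E\langle x_{\hat a},\vartheta\rangle\le\Gamma(q)\sqrt d .$$
*The bound $\sqrt d/2$ is achieved by drawing $x_{\hat a}$ with conditional mean*
$$\hat x=\arg\max_{x\in\operatorname{conv}\{x_a\}}\Big(\langle x,Y\rangle-\tfrac{\sqrt d}2\|x\|^2\Big).\tag{2}$$

For $q\ge1/2$ we use the explicit rule (2). For $q<1/2$ our rule comes from a minimax theorem and has no closed form.

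**Algorithm 1: MULIN+**

1. Collect data with MULIN.
2. Set $Y=V^{1/2}\hat\theta+\sqrt\lambda\,V^{-1/2}g'$ for a fresh standard Gaussian vector $g'$.
3. In context $s$, apply the rule of Lemma 3 to $Y$ and the vectors $x_a=V^{-1/2}\phi(s,a)/\sqrt{u_s(V)}$. If $u_s(V)=0$, choose any action.

**Theorem 1** (MULIN+ and MULIN Simple Regret Bounds). *Under Assumption 1, MULIN+ satisfies*
$$\mathbb E\,\mathfrak R(\hat\pi)\le(1+\mathfrak c\varepsilon)\,\Gamma(q)\frac d{\sqrt T}+\mathrm{Rem}.$$
*MULIN satisfies* $\mathbb E\,\mathfrak R(\hat\pi)\le(1+\mathfrak c\varepsilon)\sqrt{dk/T}+\mathrm{Rem}$.

### 3.2 Randomized Exploration

SimpleLinTS draws $\tilde\theta_t\sim\mathcal N(0,V_t^{-1})$, plays $A_t\in\arg\max_a|\phi(S_t,a)^\top\tilde\theta_t|$, and returns the greedy policy. It is an oracle learner with $2T+1$ queries.

The regret of the greedy policy is controlled by the Gaussian width. We track this width directly, which avoids any comparison with the most uncertain action in the leading term.

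**Lemma 4** (Decreasing Width Lemma). *Let $f_t=\int_{\mathcal L}w_s(V_t)\,\nu(ds)$. Under SimpleLinTS, for $n\le t\le T$,*
$$\mathbb E[f_{t+1}\mid\mathcal F_{t-1}]\le\Big(1+\frac{\alpha^2}{2T}\Big)f_t-\frac{1-\varepsilon}{2dk}\,f_t^3 .$$

**Theorem 2** (SimpleLinTS Simple Regret Bound). *Under Assumption 1, SimpleLinTS satisfies*
$$\mathbb E\,\mathfrak R(\hat\pi)\le(1+\mathfrak c\varepsilon)\sqrt{\frac{dk}T}+\mathrm{Rem}.$$

## 4 Lower Bounds

For a learner, let $\mathcal W=\frac{\sqrt T}d\sup\mathbb E\,\mathfrak R(\hat\pi)$, where the supremum is over the instances of Section 2.2. Each bound below holds in regime (1) and uses a single context.

**Theorem 3.** *Every sequence of unrestricted learners has $\liminf\mathcal W\ge\Gamma(q_\infty)$.*

In the hard instance the actions form a spherical code, and $\theta_*$ points along one codeword. The signal is just too weak for the codeword to be decoded. Enlarging the code permits a stronger signal, but it also gives the learner better substitutes for the best action. The two effects balance at $2^{d/2}$ codewords.

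**Theorem 4.** *Every sequence of oracle learners has $\liminf\mathcal W\ge\sqrt{q_\infty}$.*

Here many short actions hide one long action. The oracle reveals it only to a learner that already has a good estimate of its direction.

**Theorem 5.** *MULIN with the greedy policy and $\varepsilon=1/\log T$ has $\liminf\mathcal W\ge\sqrt{q_\infty}$.*

With $\varepsilon=1/\log T$, regime (1) gives $\mathrm{Rem}=o(d/\sqrt T)$ and $k/d\to q_\infty$. The upper and lower bounds therefore meet.

**Corollary 1** (Exact constants). *In regime (1), with $\lambda=(S\log T)^{-2}$:*

1. *The infimum of $\mathcal W$ over unrestricted learners tends to $\Gamma(q_\infty)$, and MULIN+ attains this limit.*
2. *The infimum over oracle learners tends to $\sqrt{q_\infty}$, and SimpleLinTS attains this limit.*
3. *MULIN has $\mathcal W\to\sqrt{q_\infty}$.*

## 5 Conclusions

Restricting a learner to linear optimization multiplies the minimax simple regret by $\sqrt q/\Gamma(q)$. This factor increases from one to two with the number of actions, and SimpleLinTS pays exactly this price.

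Our results concern expected regret under Gaussian noise, whereas Liu et al. give high-probability bounds under subgaussian noise. Two questions remain open. One is to find an explicit optimal recommendation rule for $K<2^{d/2}$. The other is to determine the corresponding constants for logistic rewards.

## A More Related Work

For one context, MULIN is the design algorithm of Wynn (1970), and the value $d/T$ in Lemma 1 goes back to Kiefer and Wolfowitz (1960). The use of decreasing uncertainty with random contexts is due to Zanette et al. (2021).

Gopalan (2026) also conditions on a design that is independent of the noise, and studies how a rank-one update lowers an expected support function. That is the closest precedent for Lemma 4. Our lemma supplies the sharp coefficient, its dependence on $K$, and the treatment of random contexts.

Expressing the regret of posterior sampling as a trace follows Russo and Van Roy (2016). Lemma 2 sharpens, for the Gaussian channel, bounds of the form $\sqrt{2I}$ (Russo and Zou, 2016). Its proof uses an entropy Hessian of the kind computed by Payaró and Palomar (2009).

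The lower bounds draw on Gaussian priors (Rusmevichientong and Tsitsiklis, 2010), soft covering (Han and Verdú, 1993), and the hidden long vectors used in oracle bounds for radii (Brieden et al., 2001).

Singhvi et al. (2026) compute exact Bayesian cumulative regret for a fixed number of Gaussian arms and $T$ proportional to $d$. A factor of two also appears there, but it compares posterior sampling with greedy play in that model.

## B Regret Analysis of MULIN+ and MULIN (Theorem 1)

### B.1 Proof of Lemma 1

Put $J=T-n+1\ge(1-\varepsilon)T$. For $1\le j\le J$, define
$$y_j=\frac1d\,\mathbb E\int_{\mathcal L}u_s(V_{T+1-j})\,\nu(ds),\qquad z_j=\frac{y_1+\dots+y_j}{1+\alpha}.$$
The $y_j$ are nondecreasing. It suffices to show $y_1\le(1+\mathfrak c\varepsilon)/T$, and we may assume $y_1>0$.

Fix $j$, let $t=T+1-j$, and let $\mathcal I=\{i\in[t,T]:S_i\in\mathcal L\}$. Deleting the other rounds of $[t,T]$ only decreases the design matrices. Using $\log(1+u)\ge u/(1+\alpha)$ on $[0,\alpha]$, the matrix determinant lemma, and AM–GM, we get
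$$\sum_{i\in\mathcal I}\frac{u_{S_i}(V_i)}{1+\alpha}\le\sum_{i\in\mathcal I}\log\big(1+\|\phi_i\|_{V_i^{-1}}^2\big)\le\log\frac{\det(V_t+\sum_{i\in\mathcal I}\phi_i\phi_i^\top)}{\det V_t}\le d\log\Big(1+\frac1d\sum_{i\in\mathcal I}u_{S_i}(V_t)\Big).$$
Each $S_i$ is independent of $(\mathcal L,V_t,V_i)$. Taking expectations and applying Jensen's inequality gives $z_j\le\log(1+jy_j)$.

The function $\chi(z)=\log(1-e^{-z})$ is negative and concave, with derivative $1/(e^z-1)$. Hence, for $j\ge2$,
$$\chi(z_j)-\chi(z_{j-1})\ge\frac{y_j}{(1+\alpha)(e^{z_j}-1)}\ge\frac1{(1+\alpha)j}.$$
Sum over $j_0<j\le J$, where $j_0=\lceil1/\varepsilon\rceil$. Since $T^\alpha\le e^\varepsilon$ and $T\ge100/\varepsilon^2$,
$$1-e^{-z_{j_0}}\le\Big(\frac{j_0+1}{J+1}\Big)^{1/(1+\alpha)}\le\frac{e^\varepsilon(j_0+1)}{(1-\varepsilon)T}\le\varepsilon .$$
It follows that $z_{j_0}\le(1+\mathfrak c\varepsilon)j_0/T$. The claim follows from $j_0y_1\le(1+\alpha)z_{j_0}$. ∎

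### B.2 Proof of Lemma 2

The idea is to subtract a growing multiple of $x$ from $Y$ and measure how much entropy disappears. Let $Y_\beta=Y-\beta x$ and $F(\beta)=h(Y_\beta)$. Since $F(\beta)\ge h(Y_\beta\mid x)=h(Y\mid x)$,
$$I(x;Y)\ge F(0)-F(\beta)\qquad\text{for all }\beta.\tag{3}$$

**Step 1: two derivatives.** Let $f$ be the density of $Y_\beta$. Conditionally on $Y_\beta=y$, define
$$m=\mathbb E[x\mid y],\quad \Sigma=\operatorname{Cov}(x\mid y),\quad \Theta=\operatorname{Cov}(\vartheta-\beta x\mid y),\quad C=\operatorname{Cov}(x,\vartheta-\beta x\mid y).$$
Differentiating the Gaussian mixture gives
$$\partial_jm_i=C_{ij},\quad \nabla^2\log f=\Theta-I,\quad \partial_\beta f=\operatorname{div}(fm),\quad \partial_\beta^2f=\sum_{i,j}\partial_i\partial_j\big(f\,(\Sigma+mm^\top)_{ij}\big).$$
The mixture is finite, so the conditional moments and their derivatives are bounded and $f$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

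First, $F'=-\int\partial_\beta f\,\log f=-\mathbb E\operatorname{tr}C$. Next, let $D=\partial_\beta f/f=\operatorname{div}m+\langle m,\nabla\log f\rangle$. Then
$$F''=-\mathbb E\operatorname{tr}\big[(\Sigma+mm^\top)\nabla^2\log f\big]-\mathbb ED^2,$$
$$\mathbb ED^2=-\mathbb E\langle m,\nabla D\rangle=-\mathbb E\big[\langle m,\nabla\operatorname{div}m\rangle+m^\top(\nabla^2\log f)m+\langle Cm,\nabla\log f\rangle\big].$$
Also
$$\mathbb E\langle Cm,\nabla\log f\rangle=-\mathbb E\operatorname{div}(Cm)=-\mathbb E\big[\langle m,\nabla\operatorname{div}m\rangle+\operatorname{tr}(C^2)\big].$$
Combining these identities,
$$F''=\mathbb E\big[\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\Theta)-\operatorname{tr}(C^2)\big].$$

**Step 2: a differential inequality.** The joint conditional covariance is positive semidefinite, so $C=\Sigma^{1/2}U\Theta^{1/2}$ for some $\|U\|\le1$. The matrix $B=U\Theta^{1/2}\Sigma^{1/2}$ satisfies $\operatorname{tr}B=\operatorname{tr}C$, $\operatorname{tr}(B^2)=\operatorname{tr}(C^2)$ and $\|B\|_F^2\le\operatorname{tr}(\Sigma\Theta)$. Therefore
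$$\operatorname{tr}(\Sigma\Theta)+\operatorname{tr}(C^2)\ge\tfrac12\|B+B^\top\|_F^2\ge\tfrac2d(\operatorname{tr}C)^2 .$$
With $v=\mathbb E\operatorname{tr}\Sigma=\mathbb E\|x-m\|^2$, Jensen's inequality gives $F''\le v-2(F')^2/d$.

Gaussian integration by parts and $\mathbb E\langle x,g\rangle=0$ give
$$-F'=\mathbb E\langle m,g\rangle=\mathbb E\langle vm-(1-v)(x-m),\,g\rangle .$$
The vectors $m$ and $x-m$ are orthogonal in $L^2$, and $\mathbb E\|m\|^2\le1-v$. By Cauchy–Schwarz,
$$(F')^2/d\le v^2(1-v)+(1-v)^2v=v(1-v).$$
We can thus define a continuous function $p(\beta)\in[0,\frac12]$ by $p(1-p)=(F')^2/d$, and it satisfies $v\le1-p$. Consequently
$$F''\le(1-p)(1-2p).$$

**Step 3: integration.** We may assume $F'(0)<0$. Wherever $F'<0$ and $p<\frac12$, the function $p$ is differentiable and
$$(1-2p)p'=\tfrac2dF'F''\ge\tfrac2dF'(1-p)(1-2p).$$
So $F+\frac d2\log(1-p)$ is nonincreasing there.

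Fix $0<p_1<p_0<p(0)$. By (3), $F$ is bounded below, so $p$ reaches $p_1$ at a first time $\beta_1>0$. We have $F'<0$ on $[0,\beta_1]$. Let $\beta_0$ be the last time before $\beta_1$ at which $p=p_0$. Then
$$I(x;Y)\ge F(0)-F(\beta_1)\ge F(\beta_0)-F(\beta_1)\ge\frac d2\log\frac{1-p_1}{1-p_0}.$$
Letting $p_1\downarrow0$ and $p_0\uparrow p(0)$ gives $p(0)\le1-e^{-2I(x;Y)/d}$. The left side of the lemma equals $-F'(0)=\sqrt d\,\Gamma(p(0))$, which finishes the proof. ∎

### B.3 Proof of Lemma 3

Randomized rules are measurable maps from $\mathbb R^d$ to a finite simplex. They form a convex, weak-* compact subset of $L^\infty$. The risk at each $\vartheta$ is affine and weak-* continuous in the rule. By the minimax theorem (Fan, 1953), the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors.

Fix such a prior, and let $x$ be the first optimal vector for $\vartheta$. Drawing an action from the posterior of $x$ has Bayes risk
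$$\mathbb E\langle x-\mathbb E[x\mid Y],\vartheta\rangle=\mathbb E\operatorname{tr}\operatorname{Cov}(x,\vartheta\mid Y).$$
Since $I(x;Y)\le\log K$, Lemma 2 proves the first claim.

For rule (2), let $x^*$ be optimal and put $y=\hat x-x^*/2$. First-order optimality gives $\langle Y-\sqrt d\,\hat x,\,x^*-\hat x\rangle\le0$. Thus
$$\langle\vartheta,x^*-\hat x\rangle\le-\tfrac12\langle g,x^*\rangle+\langle g,y\rangle+\sqrt d\Big(\frac{\|x^*\|^2}4-\|y\|^2\Big)\le-\tfrac12\langle g,x^*\rangle+\frac{\|g\|^2}{4\sqrt d}+\frac{\sqrt d}4 .$$
The right side has expectation $\sqrt d/2$. ∎

### B.4 Proof of the Regret Bounds

Condition on all contexts and actions. By Lemma 8, the vector $Y$ in Algorithm 1 has law $\mathcal N(\vartheta,I)$ with $\vartheta=V^{1/2}\theta_\lambda$. Moreover $\phi(s,a)^\top\theta_\lambda=\sqrt{u_s(V)}\,\langle x_a,\vartheta\rangle$. Replacing $\theta_\lambda$ by $\theta_*$ changes the regret in context $s$ by at most $2\varepsilon\sqrt{u_s(V)}$.

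To make step 3 measurable, round each $x_a$ to a fixed finite $\varepsilon/(S\sqrt{T+1})$-net of the unit ball. Only countably many rules are then used, and one uniform seed can drive all of them. Since $\|\vartheta\|\le S\sqrt{T+1}$, rounding costs another $2\varepsilon\sqrt{u_s(V)}$.

By Lemma 3, the conditional expected regret in context $s$ is at most
$$\big(\Gamma(q)\sqrt d+4\varepsilon\big)\sqrt{u_s(V)}\le(1+8\varepsilon)\,\Gamma(q)\sqrt{d\,u_s(V)}.$$
Here we used $\Gamma(q)\sqrt d\ge\frac12$, which follows from $dq\ge d(1-4^{-1/d})\ge\frac34$. Integrate over $\mathcal L$, apply Cauchy–Schwarz and Lemma 1, and add the contribution from Lemma 7. This proves the bound for MULIN+.

For MULIN, Lemmas 6 and 8 bound the conditional regret by $(1+3\varepsilon)\sqrt{k\,u_s(V)}$, and the same steps apply. ∎

## C Analysis of SimpleLinTS (Theorem 2)

### C.1 Proof of Lemma 4

Condition on $\mathcal F_{t-1}$, write $\tilde\theta_t=V_t^{-1/2}g$, and define the seminorm
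$$H(y)=\int_{\mathcal L}\max_a|\phi(s,a)^\top V_t^{-1/2}y|\,\nu(ds).$$
Then $f_t=\mathbb EH(g)$. Let $x=\pm\mathbf 1\{S_t\in\mathcal L\}V_t^{-1/2}\phi_t$, with the sign chosen so that $\langle x,g\rangle\ge0$. Since $t\ge n$, we have $\|x\|^2\le\alpha$.

The vector $\mathbb E[x\mid g]$ is a subgradient of $H$ at $g$, so it equals $\nabla H(g)$ almost surely. Hence
$$M:=\mathbb E[xg^\top]=\mathbb E[\nabla H(g)g^\top]$$
is the Hessian at zero of the convex function $y\mapsto\mathbb EH(y+g)$. Thus $M$ is symmetric and positive semidefinite. By homogeneity, $\operatorname{tr}M=f_t$.

**Step 1: the effect of one observation.** Fix a nonzero value of $x$ and put $e=x/\|x\|$. Write a fresh standard Gaussian vector as $g_\perp+\zeta e$, with $g_\perp\perp e$. The function $b(y)=\mathbb EH(g_\perp+ye)$ on $\mathbb R$ is even, convex and $H(e)$-Lipschitz. Also $H(e)\le\sqrt{\pi/2}\,f_t$ by Jensen's inequality. Therefore
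$$0\le\zeta b'(\zeta)\le\sqrt{\pi/2}\,f_t|\zeta|,\qquad \mathbb E[\zeta b'(\zeta)]=e^\top Me .$$

Let $\Psi(r)=\mathbb E\,b(\zeta/\sqrt r)$, so that $\Psi(1)=f_t$. Since $V_{t+1}=V_t^{1/2}(I+xx^\top)V_t^{1/2}$, we have $f_{t+1}=\Psi(1+\|x\|^2)$. Differentiating and changing variables gives
$$-\Psi'(r)=\tfrac12\,\mathbb E\big[\zeta b'(\zeta)\,r^{-1/2}e^{-(r-1)\zeta^2/2}\big].$$
For $1\le r\le1+\alpha$,
$$r^{-1/2}e^{-(r-1)\zeta^2/2}\ge1-\tfrac\alpha2(1+\zeta^2)\ge1-\varepsilon-\tfrac\alpha2(\zeta^2-2\log T)_+ .$$
Direct integration gives $\mathbb E[|\zeta|(\zeta^2-2\log T)_+]=4/(\sqrt{2\pi}\,T)$. Hence $-2\Psi'(r)\ge(1-\varepsilon)e^\top Me-\alpha f_t/T$. Integrating over $r$,
$$f_{t+1}\le f_t-\frac{1-\varepsilon}2\,x^\top Mx+\frac{\alpha^2}{2T}f_t.\tag{4}$$
By monotonicity, (4) also holds when $x=0$.

**Step 2: averaging over the action.** Given $S_t$, the vector $M^{1/2}x$ takes at most $2K$ values. Applying Lemma 6 conditionally on $S_t$, and then Jensen's inequality,
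$$\sqrt{k\,\mathbb E[x^\top Mx]}\ge\mathbb E\langle M^{1/2}x,g\rangle=\operatorname{tr}(M^{3/2})\ge f_t^{3/2}/\sqrt d .$$
Substituting this into the expectation of (4) proves the lemma. ∎

### C.2 Proof of the Regret Bound

Let $\bar f_t=\mathbb Ef_t$. We claim that $\bar f_{T+1}\le(1+\mathfrak c\varepsilon)\sqrt{dk/T}$, and we may assume $\bar f_{T+1}>0$. By Jensen's inequality, $\bar f_t$ obeys the recursion of Lemma 4. Since $(1+y)^{-2}\ge1-2y$ for $y>-1$,
$$\bar f_{t+1}^{-2}\ge\Big(1-\frac{\alpha^2}T\Big)\bar f_t^{-2}+\frac{1-\varepsilon}{dk}.$$
Iterating from $n$ to $T$ gives $\bar f_{T+1}^{-2}\ge(1-\alpha^2)(1-\varepsilon)^2T/(dk)$, which proves the claim. Lemmas 7 and 8 give $\mathbb E\,\mathfrak R(\hat\pi)\le(1+3\varepsilon)\bar f_{T+1}+\mathrm{Rem}$. ∎

## D Proofs of the Lower Bounds

Throughout, "with high probability" means with probability tending to one in regime (1), uniformly over learners. In this appendix the learner's random seed is included in $\mathcal F_0$.

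We use two standard facts about a fixed $c\in(0,1)$. A spherical cap $\{y:\langle v,y\rangle\ge c\}$ has normalized measure at most $(1-c^2)^{(d-1)/2}$. The unit sphere can be covered by $(1-c^2)^{-d/2}e^{o(d)}$ such caps (Wyner, 1967). Hence, for $c<\sqrt{q_\infty}$ and large $d$, there is a finite symmetric set $\mathcal U$ of fewer than $K$ unit vectors with
$$\max_{v\in\mathcal U}\langle v,y\rangle\ge c\|y\|\qquad\text{for all }y.\tag{5}$$
The same holds in dimension $d-1$.

### D.1 A Gaussian Reference Experiment

Fix $\omega\in(0,1)$ and put $\tau=d\sqrt{\omega/T}$. Draw $z\sim\gamma:=\mathcal N(0,I/d)$. A learner adaptively chooses unit vectors $v_t$ and observes $\tau\langle v_t,z\rangle$ plus standard Gaussian noise. The posterior of $z$ after $t$ rounds is $\mathcal N(m_t,P_t^{-1}/d)$, where
$$P_t=I+\frac{\omega d}T\sum_{i\le t}v_iv_i^\top,\qquad \operatorname{tr}P_t\le(1+\omega)d .$$
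Let $\ell$ be the density of the final posterior with respect to $\gamma$.

**Lemma 5.** *Fix $\delta\in(0,1)$. Every $\mathcal F_t$-measurable unit vector $y$ satisfies*
$$\mathbb P\big(\langle y,z-m_t\rangle>\delta\mid\mathcal F_t\big)\le e^{-\delta^2d/2}.\tag{6}$$
*With high probability, the following hold simultaneously for all $1\le t\le T$:*
$$\big|\|z\|-1\big|\le\delta,\qquad\|m_t\|^2\le\frac\omega{1+\omega}+\delta,\qquad\|m_t-m_{t-1}\|\le\delta,\qquad\ell(z)\le(1+\omega)^{d/2}e^{\delta d}.$$

*Proof.* Inequality (6) follows from $P_t\succeq I$. The bound on $\|z\|$ is chi-squared concentration.

We have $\operatorname{tr}(P_t^{-1})/d\ge1/(1+\omega)$. If the bound on $\|m_t\|^2$ fails, then $\mathbb E[\|z\|^2\mid\mathcal F_t]>1+\delta$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\|z\|\mid\mathcal F_t)\le1/d$. So, for large $d$, the event $\|z\|^2\ge1+\delta/2$ has conditional probability at least $1/2$. Its unconditional probability is $e^{-\Omega(d)}$, so the failure probability is $e^{-\Omega(d)}$ as well. A union bound over $T=e^{o(d)}$ rounds applies.

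Given $\mathcal F_{t-1}$, the increment $m_t-m_{t-1}$ is centered Gaussian with covariance $(P_{t-1}^{-1}-P_t^{-1})/d$. This matrix has rank one and trace at most $\omega/T$. The increment bounds thus fail with total probability at most $2Te^{-\delta^2T/2}$.

Finally,
$$2\log\ell(z)=\log\det P_T+d\|z\|^2-d\|z-m_T\|_{P_T}^2 .$$
By AM–GM, $\log\det P_T\le d\log(1+\omega)$. The two quadratic forms each have law $\chi^2_d$, so their difference is $o(d)$ in probability. ∎

### D.2 Proof of Theorem 3

Let $p=\min\{q_\infty,\frac12\}$ and $N=\min\{K,\lfloor2^{d/2}\rfloor\}=(1-p)^{-d/2}e^{o(d)}$. Fix $\omega<p/(1-p)$. Choose $\delta$ small enough that, for large $d$,
$$p':=\frac\omega{1+\omega}+\delta<p,\qquad\Lambda:=(1+\omega)^{d/2}e^{\delta d}\le Ne^{-\delta d}.$$

**Step 1: the code.** Let $\mathcal B$ consist of the subsets of $\mathbb R^d$ defined by at most four polynomial inequalities of degree at most two. By Sauer's lemma, its shatter coefficient satisfies $\log\mathbb S(2N)=\mathcal O(d^2\log N)=\mathcal O(d^3)$. Put $\eta=\log(16\,\mathbb S(2N))/N$.

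Let $\hat\gamma$ be the empirical measure of $N$ independent draws $z_1,\dots,z_N$ from $\gamma$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They state that each of the bounds
$$\gamma(B)-\hat\gamma(B)\le2\sqrt{\eta\,\gamma(B)},\qquad\hat\gamma(B)-\gamma(B)\le2\sqrt{\eta\,\hat\gamma(B)}$$
holds for all $B\in\mathcal B$ with probability at least $3/4$. Fix nonzero points for which both hold. Then
$$(1-\delta)\gamma(B)-\eta/\delta\le\hat\gamma(B)\le2\gamma(B)+4\eta\qquad(B\in\mathcal B).\tag{7}$$
The actions are $x_i=z_i/\|z_i\|$ for $1\le i\le N$.

For $\|m\|^2\le p'$, the actions with $\langle x_i,m\rangle>p$ lie in a cap with a fixed threshold $c\in(\sqrt p,1)$. The cone over this cap belongs to $\mathcal B$ and has $\gamma$-measure $o(1/N)$. So (7) gives
$$\#\{i:\langle x_i,m\rangle>p\}=\mathcal O(d^3)\qquad\text{uniformly over }\|m\|^2\le p'.\tag{8}$$

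**Step 2: the learner under the Gaussian prior.** Run the learner on these actions with $\theta_*=\tau z$ and $z\sim\gamma$. Let $\hat\imath$ be its recommendation, and put $D_t=\{i:\langle x_i,m_t\rangle>p\}$.

By Lemma 5, (8) and a union bound, with high probability $\langle x_i,z-m_t\rangle\le\delta$ for every $t\le T$ and every $i\in D_t$. The same bound holds for $i=\hat\imath$ and $t=T$.

If $\hat\imath\notin D_T$, this gives $\langle x_{\hat\imath},z\rangle\le p+\delta$. Otherwise, let $t$ be the first time at which $\hat\imath\in D_t$. We have $t\ge1$ because $m_0=0$, and
$$\langle x_{\hat\imath},z\rangle\le\langle x_{\hat\imath},m_{t-1}\rangle+\|m_t-m_{t-1}\|+\delta\le p+2\delta .$$
Thus, with high probability, $\ell(z)\le\Lambda$ and $z\in G_{\hat\imath}$, where
$$G_i=\big\{y:\ 1-\delta\le\|y\|\le1+\delta,\ \langle x_i,y\rangle\le p+2\delta\big\}.$$

**Step 3: transfer to the code.** Let $\mathbb P_j$ be the law of the history when $\theta_*=\tau z_j$. By Bayes' formula, its density with respect to the law of the history in Step 2 is $\ell(z_j)$. Since $\log\ell$ is quadratic, $G_i\cap\{\ell\ge r\}\in\mathcal B$ for every history and every $r>0$. By (7),
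$$\begin{aligned}\frac1N\sum_j\mathbb P_j(z_j\in G_{\hat\imath})&=\mathbb E\int_{G_{\hat\imath}}\ell\,d\hat\gamma\ \ge\ \mathbb E\int_0^\Lambda\hat\gamma\big(G_{\hat\imath}\cap\{\ell\ge r\}\big)\,dr\\&\ge(1-\delta)\,\mathbb E\int_{G_{\hat\imath}}\min\{\ell,\Lambda\}\,d\gamma-\Lambda\eta/\delta\\&\ge(1-\delta)\,\mathbb P\big(z\in G_{\hat\imath},\ \ell(z)\le\Lambda\big)-o(1)\ =\ 1-\delta-o(1).\end{aligned}$$

For large $d$, some $j$ therefore has $\mathbb P_j(z_j\in G_{\hat\imath})\ge1-2\delta$. For this $j$ we have $\|\tau z_j\|\le2\tau\le S$, so the instance is admissible. On the event $z_j\in G_{\hat\imath}$, its regret is
$$\tau\big(\|z_j\|-\langle x_{\hat\imath},z_j\rangle\big)\ge\tau(1-p-3\delta).$$
Hence $\liminf\mathcal W\ge(1-2\delta)\sqrt\omega\,(1-p-3\delta)$. Letting $\delta\downarrow0$ and then $\omega\uparrow p/(1-p)$ gives $\sqrt{p(1-p)}=\Gamma(q_\infty)$. ∎

### D.3 Proof of Theorem 4

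Fix $c<\sqrt{q_\infty}$ and take $\mathcal U$ from (5). Fix $\omega<c^2$ and put $\rho=\sqrt\omega/c<1$. For $z\sim\gamma$, consider the instance with
$$\text{features }\ \rho\,\mathcal U\cup\{z/\|z\|\},\qquad\theta_*=\frac\tau\rho z=\frac{cd}{\sqrt T}z .$$
The long action $z/\|z\|$ is listed last.

First run the learner with the long action removed. This is the experiment of Lemma 5. Each query made after $t$ rewards is $\mathcal F_t$-measurable. Apply (6) to the at most $(T+1)Q=e^{o(d)}$ pairs consisting of a round and a query number. With high probability, every nonzero query $y$ satisfies
$$\frac{\langle y,z\rangle}{\|y\|\,\|z\|}\le\frac{\sqrt{\omega/(1+\omega)+\delta}+\delta}{1-\delta}<\sqrt\omega=\rho c,$$
provided $\delta$ is small enough.

By (5), some short action then beats the long action on every nonzero query. A zero query also returns a short action. So the run with the long action present, using the same seed and noise, is identical, and it recommends a short action. Its regret is at least $(1-\rho)\|\theta_*\|$.

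By averaging, there is a fixed $z$ with $|\|z\|-1|\le\delta$ for which this happens with probability $1-o(1)$. That instance is admissible for large $d$. Hence $\liminf\mathcal W\ge(1-\rho)(1-\delta)c$. Let $\delta\downarrow0$, then $\omega\downarrow0$, then $c\uparrow\sqrt{q_\infty}$. ∎

### D.4 Proof of Theorem 5

Fix $c<\sqrt{q_\infty}$ and $\delta\in(0,1)$, and take $\mathcal U\subset\mathbb R^{d-1}$ from (5). The features are $0$ and $(\sqrt{1-\delta^2}\,v,\ \delta)$ for $v\in\mathcal U$. Put
$$\Delta=(1-\delta)\,c\sqrt{1-\delta^2}\,\frac d{\sqrt T},\qquad\theta_*=-\frac\Delta\delta e_d .$$
The instance is admissible for large $d$, and every nonzero action has regret $\Delta$.

By symmetry of $\mathcal U$, we have $\max_a|\phi(a)^\top y|\ge r\|y\|$ for all $y$, where $r=\min\{c\sqrt{1-\delta^2},\delta\}$. Hence $r^2\|V^{-1}\|\le u(V)$. Monotonicity of $u$ and (9) below give $T\log(1+u(V))\le d\log(1+T/\lambda)$. Therefore
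$$\|V^{-1}\|=\mathcal O\Big(\frac{d\log T}T\Big)=o(d^2/T).$$

In the notation of Lemma 8, $\|\theta_\lambda-\theta_*\|=o(d/\sqrt T)$. The covariance of $\xi$ has operator norm $o(d^2/T)$. Its trace is $(1-o(1))\operatorname{tr}(V^{-1})\ge(1-o(1))d^2/T$, because $\operatorname{tr}V\le T+\lambda d$. By Chebyshev's inequality, with high probability
$$|\xi_d|=o(d/\sqrt T),\qquad\|(\xi_1,\dots,\xi_{d-1})\|\ge(1-o(1))\,d/\sqrt T .$$
By (5), some nonzero action then has estimated reward at least $(c\sqrt{1-\delta^2}-o(1))\,d/\sqrt T-\Delta>0$. The greedy policy therefore incurs regret $\Delta$ with high probability. Let $\delta\downarrow0$ and $c\uparrow\sqrt{q_\infty}$. ∎

## E Technical Lemmas

The first lemma is a form of the classical Gaussian rate–distortion bound.

**Lemma 6.** *Let $x$ be jointly distributed with $g$ and take finitely many values, at most $2K$ of them. Then $\mathbb E\langle x,g\rangle\le\sqrt{k\,\mathbb E\|x\|^2}$. Moreover, $\frac2\pi u_s(W)\le w_s(W)^2\le k\,u_s(W)$.*

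*Proof.* Let $D=\mathbb E\|g-\mathbb E[g\mid x]\|^2$. Gaussian vectors maximize entropy under a second moment constraint, so $\log(2K)\ge I(x;g)\ge\frac d2\log(d/D)$. Hence $\mathbb E\|\mathbb E[g\mid x]\|^2=d-D\le k$, and Cauchy–Schwarz gives the first claim.

Applying it to the signed maximizer in the definition of $w_s$ gives the upper bound on $w_s$. Keeping only the most uncertain action gives the lower bound. ∎

**Lemma 7.** *Under either sampling rule, $2S\,\mathbb E\,\nu(\mathcal L^c)\le\mathrm{Rem}$.*

*Proof.* Both rules satisfy
$$u_{S_t}(V_t)\le\frac{\pi d}2\,\mathbb E\big[\|\phi_t\|^2_{V_t^{-1}}\mid\mathcal F_{t-1},S_t\big].$$
This is immediate for MULIN and follows from Lemma 6 for SimpleLinTS. The usual elliptical potential calculation gives
$$\sum_{t\le T}\log\big(1+\|\phi_t\|^2_{V_t^{-1}}\big)=\log\frac{\det V}{\lambda^d}\le d\log(1+T/\lambda).\tag{9}$$
Also $\|\phi_t\|^2_{V_t^{-1}}\le1/\lambda$, and $y\le(2/\lambda)\log(1+y)$ on $[0,1/\lambda]$. By Markov's inequality and monotonicity,
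$$\mathbb E\,\nu(\mathcal L^c)\le\frac1{\alpha n}\sum_{t\le n}\mathbb E\,u_{S_t}(V_t)\le\frac{\pi d^2\log(1+T/\lambda)}{\alpha n\lambda}.$$
Substituting the values of $\alpha$, $n$ and $\lambda$ finishes the proof. ∎

**Lemma 8.** *Under either sampling rule, conditionally on all contexts and actions, $\hat\theta=\theta_\lambda+\xi$, where*
$$\theta_\lambda=(I-\lambda V^{-1})\theta_*,\qquad\|\theta_\lambda-\theta_*\|_V\le\varepsilon,\qquad\xi\sim\mathcal N(0,V^{-1}-\lambda V^{-2}).$$
*The conditional expected regret of the greedy policy in context $s$ is at most $(1+3\varepsilon)\,w_s(V)$.*

*Proof.* Neither sampling rule uses rewards, so the noise is independent of the contexts and actions. This gives the decomposition, and $\|\lambda V^{-1}\theta_*\|_V\le\sqrt\lambda S=\varepsilon$.

Let $\hat\phi$ and $\phi^*$ be the greedy and optimal features in context $s$. The regret is at most $\langle\hat\phi-\phi^*,\hat\theta-\theta_*\rangle$. We have $\mathbb E\langle\phi^*,\xi\rangle=0$ and $\operatorname{Cov}(\xi)\preceq V^{-1}$. The expected regret is therefore at most $w_s(V)+2\varepsilon\sqrt{u_s(V)}$. Lemma 6 completes the proof. ∎
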